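# Stopping Times and the Cost of Bias Reduction in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the problem of Robbins and Monro [12], an experimenter who selects a level $x$ observes a response $Y(x)$ with unknown mean $M(x)$, and seeks the root $\theta$ of $M(x)=\alpha$. Their procedure (RM) observes $y_i$ at $x_i$ and moves to

$$x_{i+1}=x_i+a_i(\alpha-y_i). \tag{1.1}$$

Let $\alpha_1=M'(\theta)$, and let $\sigma^2$ be the variance of $Y(\theta)$. With the best gains $a_i$, the asymptotic variance after $n$ observations is $v/n$, where $v=\sigma^2/\alpha_1^2$. This value can be attained without knowledge of $\alpha_1$; see [10, 14, 16].

Sielken [13] made the number of observations a stopping time. He derived his rule, and the standard by which he judged it efficient, by treating the error as though it had exactly its limiting normal law, centered at zero. The present paper determines how nearly any stopping time can deliver both the centering and the variance $v/n$. The question matters whenever estimates are pooled or passed to another stochastic algorithm, because averaging reduces variance and leaves bias unchanged.

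A random sample size is known to be useful for removing bias. McLeish [9] and Rhee and Glynn [11] showed this by randomizing a telescoping sum of the kind used in multilevel simulation [5]. Blanchet and Glynn [2] applied the method to optimization problems in which whole sample functions are available. The closest earlier work is that of Asi, Carmon, Jambulapati, Jin and Sidford [1], who need only noisy gradients. They estimate the minimizer of a strongly convex function with bias $\delta$, the product of variance and expected sample size being $O(\log^2(1/\delta))$. They leave open whether the heavy tails of their estimator can be avoided. In the other direction, Doss and Sethuraman [4] and Liu and Brown [8] showed that in certain fixed-sample problems the variance must become infinite as the bias vanishes.

This paper finds the exact asymptotic cost. Suppose that $M$ is strongly monotone, has a bounded derivative, and has Hölder smoothness $s>1$. Suppose also that the root lies in a known ball and that the errors have bounded variance. Among all sequential procedures with expected sample size at most $n$ and bias at most $n^{-b}$, the minimax mean square error is asymptotic to

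$$\frac vn\ \text{ if } 2b<s,\qquad \frac{9v}n\ \text{ if } s<2b<s^2,\qquad \frac{25v}n\ \text{ if } s^2<2b<s^3,$$

and so on through the odd squares. Here $v$ is the largest efficient variance in the class, and the result holds in every dimension. When $n$ is fixed and the permitted bias $\delta$ tends to zero, the factor multiplying $v/n$ is asymptotic to $[2\log\log(1/\delta)/\log s]^2$.

Without the Hölder condition, the squared logarithm of [1] is shown to be necessary, and so are heavy tails. Finally, however smooth $M$ may be, no estimator is unbiased throughout the class with finite variance and finite expected sample size.

## 2. Notation

Levels and responses lie in $\mathbb R^p$, and $\alpha=0$ without loss of generality. The following are fixed and known: numbers $s\ge1$, $B>0$ and $\mu>0$; a positive definite matrix $\Sigma$; and a nonempty bounded open set $\mathcal H$ of $p\times p$ matrices such that $x^{\mathsf T}Hx\ge\mu|x|^2$ for all $H\in\mathcal H$ and all $x$.

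A *model* specifies the distribution of $Y(x)$ as a measurable function of $x$. The class $\mathcal M_s$ consists of the models which satisfy these conditions:

C1: $M$ is continuously differentiable, and its Jacobian $M'(x)$ belongs to $\mathcal H$ for every $x$.

C2: The root $\theta$ satisfies $|\theta|\le1$.

C3: $\Sigma-\operatorname{Cov}Y(x)$ is nonnegative definite for every $x$.

C4: If $s>1$ and $\ell$ is the largest integer less than $s$, then the partial derivatives of $M$ of orders $2,\dots,\ell$ are bounded by $B$, and those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $B$.

A *procedure* may use an auxiliary random seed. It chooses $x_i$ as a measurable function of the seed and $y_1,\dots,y_{i-1}$. Given these, $y_i$ has the distribution of $Y(x_i)$. The procedure terminates at an almost surely finite stopping time $N$ and reports an estimator $T$ based on the seed and $y_1,\dots,y_N$. It is an *$(n,\delta)$-procedure* if

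$$EN\le n\quad\text{and}\quad |ET-\theta|\le\delta\quad\text{for every model in }\mathcal M_s .$$

Let $R_s(n,\delta)$ be the infimum of $\sup_{\mathcal M_s}E|T-\theta|^2$ over all such procedures. Put

$$v(H)=\operatorname{tr}\{H^{-1}\Sigma(H^{-1})^{\mathsf T}\},\qquad v=\sup_{H\in\mathcal H}v(H).$$

The set $\mathcal H$ may be an arbitrarily small neighborhood of one matrix $H$. In that case $v$ is close to $v(H)$, which is $\sigma^2/\alpha_1^2$ when $p=1$.

The letter $C$ denotes positive constants which depend only on the class and on auxiliary quantities declared fixed. The minimum of $N$ and $t$ is written $N\wedge t$.

## 3. Sequentially Determined Estimators with Small Bias

Fix $u$ with $1<u<s$. Lemma 1 below provides estimators $T_m$, based on $m$ observations, such that as $m\to\infty$

$$E|T_m-\theta|^2\le\frac{v+o(1)}m,\qquad |ET_m-\theta|=o(m^{-u/2}), \tag{3.1}$$

uniformly on $\mathcal M_s$. For a large integer $m_1$, put $m_j=\lfloor m_1^{u^{j-1}}\rfloor$. Let $\Delta_1=T_{m_1}$. For $j\ge2$, let $\Delta_j$ be $T_{m_j}$ minus the average of $\lfloor m_j/m_{j-1}\rfloor$ copies of $T_{m_{j-1}}$. All of these runs are independent.

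The proposed procedure draws independent indicators $I_j$ with $P(I_j=1)=\pi_j$, observes $\Delta_j$ only when $I_j=1$, and reports

$$T=\sum_{j=1}^k I_j\Delta_j/\pi_j . \tag{3.2}$$

This is the randomized sum of [9, 11], with very widely spaced sample sizes and with the coarser run replicated. Its mean is $ET_{m_k}$. If $\pi_j=m_1/m_j$, each term after the first adds about $2m_1$ to the expected sample size and $2v/m_1$ to the variance. The product of the two totals is then about $(2k-1)^2v$. The principal result is that no choice of levels, stopping time and estimator does better.

**Theorem 1.** *Let $s>1$ and $b>0$, and suppose that $2b$ is not one of $s,s^2,s^3,\dots$. If $k$ is the smallest positive integer with $2b<s^k$, then*

$$\lim_{n\to\infty}nR_s(n,n^{-b})=(2k-1)^2v. \tag{3.3}$$

**Theorem 2.** *If $s>1$ and $n\ge1$ is fixed, then*

$$\lim_{\delta\to0}\frac{nR_s(n,\delta)}{[\log\log(1/\delta)]^2}=\frac{4v}{(\log s)^2}. \tag{3.4}$$

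**Theorem 3.** *Let $s=1$. There is a constant $C$ such that, for $n\ge2$ and $0<n\delta^2\le C^{-1}$,*

$$C^{-1}\log^2\frac1{n\delta^2}\le nR_1(n,\delta)\le C\log^2\frac1{n\delta^2}. \tag{3.5}$$

*For each $q\in(2,4)$ there is a constant $C_q$ such that, in the same range, every $(n,\delta)$-procedure satisfies*

$$\sup_{\mathcal M_1}\,(E|T-\theta|^q)^{1/q}\ge C_q^{-1}\,n^{-1/2}(n\delta^2)^{-(1/2-1/q)}. \tag{3.6}$$

**Theorem 4.** *Let $s\ge1$. Suppose that a procedure has $ET=\theta$ for every model in $\mathcal M_s$ with infinitely differentiable $M$ and with normal errors of covariance $\Sigma$. Then, for some such model, $EN=\infty$ or $E|T-\theta|^2=\infty$.*

All of the lower bounds are proved for normal errors of known covariance. At a threshold $2b=s^k$, monotonicity places the limit points of $nR_s(n,n^{-b})$ between $(2k-1)^2v$ and $(2k+1)^2v$. Their value is not determined here.

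The upper bound in (3.5) is essentially that of [1]. When $p=1$, $M$ is the gradient of a strongly convex function, and $EY(x)^2$ is bounded on $[-1,1]$. The lower bounds therefore apply to the stochastic gradient oracle of that paper. By (3.5), its product of variance and cost has the optimal order in $\delta$. By (3.6), the expected cost and a moment of order greater than two cannot both be bounded by powers of $\log(1/\delta)$. In particular, no bounded estimator has such a cost.

The odd squares have the following informal explanation. An estimator must give the responses a total weight of one. The first $t$ levels cannot be placed much nearer to $\theta$ than $t^{-1/2}$. Inside that distance, $M$ may contain a feature which moves the root by about $t^{-s/2}$. Runs much longer than $t^s$ are too rare to correct an error of this size without a large variance. Between times $t$ and $t^s$, therefore, a unit of weight must be taken from the old levels and given to new ones. The first placement costs one unit of standard deviation, and each transfer costs two.

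## 4. Proofs of Theorems 1–4

The upper bounds are proved first. Start RM at $x_1=0$, take $a_i=1/(\mu i)$, and project each iterate onto the unit ball. Conditions C1–C3 give

$$E|x_{i+1}-\theta|^2\le(1-2/i)E|x_i-\theta|^2+C/i^2 .$$

By induction, $X_m=x_{m+1}$ satisfies

$$E|X_m-\theta|^2\le C/m . \tag{4.1}$$

As in the procedures discussed in [13], further observations at slightly displaced levels are used to learn the local shape of $M$.

**Lemma 1.** *If $1<u<s$, there are estimators $T_m$, defined for large $m$ and using $m$ observations, which satisfy* (3.1) *uniformly on $\mathcal M_s$.*

*Proof.* Fix $\eta>0$ with $s(1-2\eta)>u$. Put $c=m^{\eta-1/2}$, so that $c^s=o(m^{-u/2})$. Let $\rho=\min(1,s-1)$ and $H=M'(\theta)$. Fix $\kappa>0$ with $2\kappa\le\min\{\eta/2,\rho(1/2-\eta)\}$.

The first stage consists of $\lceil\log m\rceil$ independent trials. In each, compute $X=X_{m'}$ with $m'=\lceil m^{1-\eta}\rceil$. Then estimate $H$ by difference quotients, using $m'$ observations at $X$ and at each of its $p$ coordinate displacements by $c$. By (4.1) and C4, both $(X-\theta)/c$ and the error in this estimate have root mean square $O(m^{-\eta/2}+c^\rho)=O(m^{-2\kappa})$.

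Let $z$ and $\hat H$ be the entrywise medians over the trials. Let $G$ be the event that all entries of $(z-\theta)/c$ and $\hat H-H$ are at most $m^{-\kappa}$ in absolute value. A single trial violates these bounds with probability $O(m^{-2\kappa})$, and $G$ fails only if at least half of the trials do. Hence $P(G^c)$ tends to zero faster than every power of $1/m$. If $|z|>2$, or if $\hat H$ has no inverse of norm at most $2/\mu$, replace $(z,\hat H)$ by $(0,\mu I)$. For large $m$ this does not happen on $G$.

For an array $\beta=(\beta_a)$ of vectors indexed by $a\in\{0,\dots,\ell\}^p$, let $P_\beta$ be the polynomial map, of degree at most $\ell$ in each variable, with $P_\beta(a)=\beta_a$. Fix an integer $J\ge s/\kappa$ and define

$$\tau_0=0,\qquad \tau_{i+1}=\tau_i-P_\beta(\tau_i),\qquad \Psi(\beta)=\tau_J .$$

Then $\Psi$ is a polynomial map which does not depend on $m$. The array $\beta^0_a=a$ gives $P_{\beta^0}(\tau)=\tau$, so that $\tau_{i+1}=-P_{\beta-\beta^0}(\tau_i)$. It follows that

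$$\Psi(\beta)=-\beta_0+O(|\beta-\beta^0|^2)\quad\text{as }\beta\to\beta^0. \tag{4.2}$$

Put $\beta^*_a=\hat H^{-1}M(z+ca)/c$ and $\tau^*=(\theta-z)/c$. On $G$, both $\beta^*-\beta^0$ and $\tau^*$ are $O(m^{-\kappa})$. Interpolation reproduces the Taylor polynomial of degree $\ell$, and $M(\theta)=0$, so $|P_{\beta^*}(\tau^*)|\le Cc^{s-1}$. On the unit ball, $P_{\beta^*-\beta^0}$ has supremum and Lipschitz constant $O(m^{-\kappa})$. The iterates for $\beta=\beta^*$ therefore remain in that ball and satisfy

$$|\tau_{i+1}-\tau^*|\le Cm^{-\kappa}|\tau_i-\tau^*|+Cc^{s-1}.$$

By the choice of $J$,

$$|z+c\Psi(\beta^*)-\theta|\le Cc^s\quad\text{on }G. \tag{4.3}$$

In the second stage, take $\lceil m^{1-\kappa}\rceil$ observations at each $z+ca$ with $a\ne0$, and the remaining $m-o(m)$ at $z$. The vectors $\hat H^{-1}y/c$ obtained at $z+ca$ have conditional mean $\beta_a^*$. Form the U-statistic $\hat\Psi$ for $\Psi(\beta^*)$ [7]: in each monomial, replace the factors by the corresponding coordinates of distinct observed vectors, and average over all choices. Put $T_m=z+c\hat\Psi$.

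Given the first stage, $\hat\Psi$ has mean $\Psi(\beta^*)$. Its deviation from this mean is obtained by making the same substitution, with centered vectors, in the nonconstant terms of the Taylor expansion of $\Psi$ about $\beta^*$. When a centered monomial of degree $d$ is squared, only pairs of choices which use the same observations have nonzero expectation. Its mean square is therefore $O((c^2m^{1-\kappa})^{-d})$.

On $G$, the terms of degree at least two thus contribute $O(m^{-1-2\eta+2\kappa})=o(1/m)$ to the mean square of $c\{\hat\Psi-\Psi(\beta^*)\}$. By (4.2), the linear terms with $a\ne0$ have coefficients $O(m^{-\kappa})$, and they contribute $O(m^{-1-\kappa})$. By (4.2) and C3, the linear term with $a=0$ contributes at most $\{v(H)+o(1)\}/m$. Off $G$, the conditional second moment of $T_m$ is bounded by a fixed power of $m$, so that event is negligible. Together with (4.3), these estimates prove (3.1). ∎

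For $j\ge2$, $\Delta_j$ uses at most $2m_j$ observations. Since $m_j\le(2m_{j-1})^u$, (3.1) gives $|E\Delta_j|^2=o(1/m_j)$. Hence

$$E|\Delta_j|^2\le\{2v+o(1)\}/m_j\quad\text{as }m_1\to\infty,\text{ uniformly in }j\ge2. \tag{4.4}$$

The terms of (3.2) are independent, and the $j$-th has total variance at most $E|\Delta_j|^2/\pi_j$.

For Theorem 1, choose $u\in(1,s)$ with $u^k>2b$, and take $m_1=\lfloor n/(2k-1)\rfloor$ and $\pi_j=m_1/m_j$. Then $EN\le n$, and the bias is $o(n^{-u^k/2})$. By (3.1) and (4.4), the mean square error is at most $(2k-1)\{v+o(1)\}/m_1$. This is the upper bound in (3.3).

For Theorem 2, fix $\gamma\in(0,1)$. Fix $m_1\ge n$ so large that (4.4) holds with $2v+\gamma$ in the numerator and each $T_{m_j}$ has bias at most $m_j^{-u/2}$. Let $k$ be the first index with $m_k^{-u/2}\le\delta$, so that $k\sim\log\log(1/\delta)/\log u$. Take $\pi_1=\gamma n/m_1$, and $\pi_j=(1-\gamma)n/(2km_j)$ for $j\ge2$. Then $EN\le n$ and

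$$nE|T-\theta|^2\le 2k^2(2v+\gamma)/(1-\gamma)+O(1)\quad\text{as }\delta\to0 .$$

Letting $\gamma\to0$ and $u\to s$ gives the upper bound in (3.4).

For Theorem 3, put $m_j=2^j\lfloor n/2\rfloor$. Let $k\ge1$ be the first index for which the bound (4.1) at $m_k$ is at most $\delta^2$. Add to $X_{m_0}$ independent terms $I_j(X_{m_j}-X_{m_{j-1}})/\pi_j$, $1\le j\le k$, each computed from a single run, with $\pi_j=2^{-j}/k$. Then $EN\le n$, the bias is at most $\delta$, and the mean square error is at most $Ck^2/n$. This is the upper bound in (3.5).

The lower bounds rest on a family of scalar regression functions with nested perturbations. Let $\psi$ be infinitely differentiable, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$, with $0\le\psi\le1$ and $|\psi'|\le3$. Put $h_0=1/(2\sqrt p)$. For $j\ge1$, take $0<r_j\le1$ and $h_j\ge0$ such that $\sum h_j/r_j<\infty$ and

$$r_{j+1}\le r_j/4,\qquad \varepsilon\equiv\sup_{j\ge1}h_j/r_j\le\varepsilon_0,\qquad \sum_{j\ge1}h_jr_j^{-s}\le\varepsilon_0\ \text{ if }s>1. \tag{4.5}$$

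The constant $\varepsilon_0\le\frac14$ is chosen below. For $\xi=(\xi_0,\xi_1,\dots)$ with coordinates in $[-1,1]$, define

$$\theta_j=\sum_{i\le j}h_i\xi_i,\qquad \psi_0\equiv1,\qquad \psi_j(x)=\psi\Big(\frac{x-\theta_{j-1}}{r_j}\Big),\qquad f_\xi(x)=x-\sum_{j\ge0}h_j\xi_j\psi_j(x).$$

Each $\psi_j$ equals $1$ on the support of $\psi_{j+1}$ and at the point $\theta=\sum h_i\xi_i$. Hence $f_\xi(\theta)=0$. At most one $\psi_j'$ is nonzero at any point, so $|f_\xi'-1|\le3\varepsilon$. Moreover,

$$\frac{\partial f_\xi}{\partial\xi_j}=-h_jg_j,\qquad g_j=\psi_j-\sum_{i>j}h_i\xi_i\psi_i',\qquad |g_j-\psi_j|\le3\varepsilon . \tag{4.6}$$

In particular $|g_j|\le2$. For $j\ge1$, $g_j(x)$ vanishes unless $|x-\theta_{j-1}|\le r_j$.

Fix $H\in\mathcal H$, and write $H^{-1}\Sigma(H^{-1})^{\mathsf T}=Q\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)Q^{\mathsf T}$ with $Q$ orthogonal. Given sequences $\xi^1,\dots,\xi^p$, let $F$ apply $f_{\xi^i}$ to the $i$-th coordinate. Let $Y(x)$ be normal with covariance $\Sigma$ and mean

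$$M(x)=HQF(Q^{\mathsf T}x). \tag{4.7}$$

Since $\mathcal H$ is open, $\varepsilon_0$ can be fixed so small that (4.5) places all of these models in $\mathcal M_s$.

The coordinates of $Q^{\mathsf T}H^{-1}Y(x)$ have independent errors with variances $\sigma_i^2$. If all sequences except $\xi^i$ are held fixed, the other coordinates can be simulated from the seed. An $(n,\delta)$-procedure, with estimator $(Q^{\mathsf T}T)_i$, thus yields an $(n,\delta)$-procedure for the scalar family

$$y_t=f_\xi(x_t)+\sigma Z_t,$$

where $\sigma=\sigma_i$ and the $Z_t$ are independent standard normal variables. The next three lemmas concern scalar procedures.

Write $D=T-\theta$, and continue the experiment arbitrarily after time $N$. Let $\Lambda_t$ be the density of $y_1,\dots,y_t$ given the seed. By (4.6),

$$\frac{\partial\Lambda_t}{\partial\xi_j}=h_jS^j_t\Lambda_t,\qquad S_t^j=-\sigma^{-1}\sum_{i\le t}g_j(x_i)Z_i .$$

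Burkholder's inequality [3, Theorem 21.1] implies that, for $a\ge2$, a martingale with differences $d_i$ satisfies

$$E\max_t\Big|\sum_{i\le t}d_i\Big|^a\le C_a\Big\{E\Big(\sum_iE[d_i^2\mid\mathcal F_{i-1}]\Big)^{a/2}+\sum_iE|d_i|^a\Big\}.$$

Since $N\wedge t$ is an integer, it follows that

$$E_\xi\max_{i\le N\wedge t}|S_i^j|^a\le CE_\xi(N\wedge t)^{a/2},\qquad a=3,4. \tag{4.8}$$

Let $\mathbb E$ and $\mathbb P$ include an average over independent $\xi_j$, each uniform on $[-1,1]$. Put $w(x)=\frac32(1-x^2)$. Then $\mathbb Ew(\xi_j)=1$, $w(\pm1)=0$, and $|w'|\le3$ on $[-1,1]$. Lemma 2 is a truncated form of the identity behind the information inequalities of Wolfowitz [15] and van Trees (see [6]).

**Lemma 2.** *Let $h_j>0$, and let $W\ge0$ be a bounded measurable function of the coordinates other than $\xi_j$. Suppose that $E_\xi D^2$ is bounded and $|E_\xi D|\le\delta$ on the set where $W>0$. Then, for every positive integer $t$,*

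$$\big|\mathbb E[Ww(\xi_j)(1-DS_N^j);\,N\le t]\big|\le3h_j^{-1}\,\mathbb E\big[W(\delta+|D|1_{\{N>t\}})\big].$$

*Proof.* Fix the other coordinates, the seed, and responses for which $N=i\le t$. As a function of $\xi_j$, the product $w(\xi_j)D\Lambda_i$ vanishes at $\pm1$ and has derivative

$$\{w'(\xi_j)D-h_jw(\xi_j)(1-DS_i^j)\}\Lambda_i .$$

Integrate, multiply by $W$, and sum over $i\le t$. Fubini's theorem applies by the Schwarz inequality. It shows that the expectation on the left of the assertion equals $h_j^{-1}\mathbb E[Ww'(\xi_j)D;\,N\le t]$. Finally, $|E_\xi[D;N\le t]|\le\delta+E_\xi[|D|;N>t]$. ∎

The next lemma shows that early observations can seldom be placed inside a narrow perturbation, whatever the stopping time.

**Lemma 3.** *Let $W\ge0$ be a bounded measurable function of the coordinates other than $\xi_0$. For every procedure, every $j\ge1$ and every positive integer $t$,*

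$$\mathbb E[Ww(\xi_0)(S^j_{N\wedge t})^2]\le Cr_j\,\mathbb E[W(N\wedge t)^{3/2}].$$

*Proof.* By orthogonality of the increments,

$$E_\xi(S^j_{N\wedge t})^2\le4\sigma^{-2}\sum_{i\le t}P_\xi(N\ge i,\ |x_i-\theta_{j-1}|\le r_j).$$

Fix the coordinates other than $\xi_0$, the seed, and $y_1,\dots,y_{i-1}$. These determine $x_i$ and whether $N\ge i$. The values of $\xi_0$ for which $|x_i-\theta_{j-1}|\le r_j$ form an interval of length at most $2r_j/h_0$. Also,

$$\sup_{\xi_0}w(\xi_0)\Lambda_{i-1}\le\int_{-1}^1\Big|\frac{\partial(w\Lambda_{i-1})}{\partial\xi_0}\Big|\,d\xi_0\le C\int_{-1}^1(1+|S^0_{i-1}|)\Lambda_{i-1}\,d\xi_0 .$$

Consequently,

$$\mathbb E[Ww(\xi_0);\,N\ge i,\ |x_i-\theta_{j-1}|\le r_j]\le Cr_j\,\mathbb E[W(1+|S^0_{i-1}|);\,N\ge i].$$

The sum of the right side over $i\le t$ is at most

$$Cr_j\,\mathbb E\Big[W\,(N\wedge t)\Big(1+\max_{i\le N\wedge t}|S_i^0|\Big)\Big].$$

For each $\xi$, apply Hölder's inequality with exponents $3/2$ and $3$, and then (4.8). ∎

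These two lemmas will now be combined at $k$ different times. Let $1<s<u$, and fix $\eta>0$ with $s(1+3\eta)<u$. For a positive integer $k$ and a large number $m$, put

$$n_j=m^{u^{j-1}},\qquad r_j=n_j^{-(1+3\eta)/2},\qquad h_j=n_j^{-u/2}\ \ (1\le j<k),\qquad h_j=0\ \ (j\ge k). \tag{4.9}$$

Both $\sum_{j\ge1}h_jr_j^{-s}$ and $\varepsilon$ are bounded by a constant times a negative power of $m$, uniformly in $k$. Thus (4.5) holds for large $m$. Let $\mathbb E^*$ and $\mathbb P^*$ denote $\mathbb E$ and $\mathbb P$ weighted by the density $\prod_{j=0}^{k-1}w(\xi_j)$.

**Lemma 4.** *There are constants $m^*$ and $C$, independent of $k$, with the following property. If $m\ge\max(m^*,n)$ and $\delta\le h_{k-1}/\log m$, then every $(n,\delta)$-procedure for the family* (4.9) *with $A^2\equiv n\sup_\xi E_\xi D^2<\infty$ satisfies*

$$(n\mathbb E^*D^2)^{1/2}\ge(2k-1)\sigma(1-C\zeta),\qquad \zeta=(1+A)(\log m)^{-1/2}.$$

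*Proof.* Since $\sum_{t\ge1}(N\wedge t)^2/t^2\le2N$,

$$\sum_{t\ge1}\frac1t\cdot\frac{\mathbb E^*(N\wedge t)^2}t\le2n .$$

For large $m$, the sum of $1/t$ over $n_j^{1+\eta}\le t\le n_j^{1+2\eta}$ is at least $\frac12\eta\log m$. Each of these ranges therefore contains an integer $t_j$ with $\mathbb E^*(N\wedge t_j)^2/t_j\le Cn/\log m$, and $t_1<\dots<t_k$. Now $\mathbb P^*(N>t_j)\le\mathbb E^*(N\wedge t_j)^2/t_j^2$. The Schwarz inequality and (4.8) then give, for every $i$,

$$\mathbb E^*[(S^i_{t_j})^2;\,N>t_j]\le C\,\mathbb E^*(N\wedge t_j)^2/t_j\le Cn/\log m. \tag{4.10}$$

Let $0\le i<j\le k$. Then $h_i\ge n_j^{-1/2}$ and $\delta/h_i\le1/\log m$. For every $\xi$, $E_\xi[|D|;N>t_j]\le At_j^{-1/2}$. Lemma 2 therefore gives

$$\big|\mathbb E^*[1-DS_N^i;\,N\le t_j]\big|\le3/\log m+3An_j^{-\eta/2}\le C\zeta .$$

In addition, $\mathbb P^*(N>t_j)\le n/t_j\le m^{-\eta}$, and (4.10) gives $|\mathbb E^*[DS^i_{t_j};N>t_j]|\le C\zeta$. Hence

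$$\big|\mathbb E^*[DS^i_{N\wedge t_j}]-1\big|\le C\zeta,\qquad 0\le i<j\le k. \tag{4.11}$$

On the other hand, Lemma 3 gives $\mathbb E^*(S^j_{N\wedge t_j})^2\le Cr_jt_j^{1/2}n\le Cn\,n_j^{-\eta/2}$. Hence

$$\big|\mathbb E^*[DS^j_{N\wedge t_j}]\big|\le C\zeta,\qquad 1\le j<k. \tag{4.12}$$

Define

$$U=S^0_{N\wedge t_1}+\sum_{j=1}^{k-1}\Big\{(2S^j-S^0)_{N\wedge t_{j+1}}-(2S^j-S^0)_{N\wedge t_j}\Big\}.$$

By (4.11) and (4.12), the first term contributes $1$ to $\mathbb E^*[DU]$ and each brace contributes $(2-1)-(0-1)=2$, in each case with error at most $C\zeta$. Thus

$$\mathbb E^*[DU]\ge(2k-1)(1-C\zeta).$$

But $U$ is a single stopped martingale. The coefficient of $-Z_i/\sigma$ in it is $g_0(x_i)$ for $i\le t_1$, and $2g_j(x_i)-g_0(x_i)$ for $t_j<i\le t_{j+1}$. Since $|2\psi_j-1|\le1$, (4.6) bounds all of these coefficients by $1+9\varepsilon$. Therefore

$$\mathbb E^*U^2\le(1+9\varepsilon)^2n/\sigma^2 .$$

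The Schwarz inequality and $\varepsilon\le C\zeta$ complete the proof. ∎

The lower bounds in Theorems 1 and 2 are obtained as follows. Consider an $(n,\delta)$-procedure for $\mathcal M_s$. It may be assumed that $n\sup E|T-\theta|^2\le(2k-1)^2v$, since otherwise it already satisfies the bound below. Then $A\le Ck$ for each of its scalar reductions. Give $\xi^1,\dots,\xi^p$ in (4.7) independent distributions $\mathbb P^*$, apply Lemma 4 to each coordinate conditionally on the other sequences, and add. Since $\sum\sigma_i^2=v(H)$,

$$nR_s(n,\delta)\ge(2k-1)^2v(H)\{1-Ck(\log m)^{-1/2}\} \tag{4.13}$$

whenever $m\ge\max(m^*,n)$ and $\delta\le h_{k-1}/\log m$.

For Theorem 1, take $m=n$. If $k\ge2$, then $2b>s^{k-1}$, and $u>s$ can be chosen with $u^{k-1}<2b$. Since $h_{k-1}=n^{-u^{k-1}/2}$, the condition on $\delta=n^{-b}$ holds for large $n$. If $k=1$, it holds because $h_0$ is constant. Let $n\to\infty$ in (4.13), and take the supremum over $H$. This proves (3.3).

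For Theorem 2, put $\lambda=\log\log(1/\delta)$ and $\log m=\lambda^3$. Let $k$ be the largest integer with $u^{k-1}\lambda^3\le\log(1/\delta)$. Then $k\sim\lambda/\log u$, $h_{k-1}\ge\delta^{1/2}$, and $k(\log m)^{-1/2}\to0$. Thus (4.13) applies for small $\delta$, and the lower limit of the ratio in (3.4) is at least $4v(H)/(\log u)^2$. Let $u\to s$ and take the supremum over $H$. This proves (3.4).

One coordinate of (4.7) suffices for the remaining assertions. For Theorem 3, put $r_j=4^{-j}$ and $t_j=16^j$. Let $J$ be the largest integer with $\varepsilon_0r_J\ge12\delta$. Take $h_j=\varepsilon_0r_j$ for $1\le j\le J$, and $h_j=0$ for $j>J$. If $j\le J$ and $t_j\ge2n$, then $P_\xi(N\le t_j)\ge\frac12$. Lemma 2 with $W=w(\xi_0)$ then gives

$$1\le C\,\mathbb E[w(\xi_0)|DS_N^j|;\,N\le t_j]+C4^j\,\mathbb E[|D|;\,N>t_j]. \tag{4.14}$$

Let $G_0=\{N\le1\}$ and $G_l=\{t_{l-1}<N\le t_l\}$ for $l\ge1$. Define nonnegative numbers $d_l$ and $e_l$ by

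$$d_l^2=\mathbb E[D^2;G_l],\qquad e_l^2=t_l^{-1/2}\,\mathbb E(N\wedge t_l)^{3/2}.$$

Then $\sum d_l^2=\mathbb ED^2$. Summing separately over $t_l\le N$ and $t_l>N$ shows that $\sum e_l^2\le3n$.

For $l\le j$, Lemma 3 and the Schwarz inequality bound the contribution of $G_l$ to the first term of (4.14) by $C2^{l-j}d_le_l$. For $l>j$, the inequality $\mathbb P(G_l)\le64e_l^2/t_l$ bounds its contribution to the second term by $C4^{j-l}d_le_l$. Hence

$$1\le C\sum_{l\ge0}2^{-|l-j|}d_le_l\qquad\text{whenever }2n\le16^j\le\{\varepsilon_0/(12\delta)\}^2. \tag{4.15}$$

When $n\delta^2$ is small, at least $C^{-1}\log\{1/(n\delta^2)\}$ indices $j$ qualify. Adding (4.15) over them gives

$$\log\{1/(n\delta^2)\}\le C\sum_ld_le_l\le C(n\mathbb ED^2)^{1/2},$$

which is the lower bound in (3.5).

Next, $\mathbb P(G_l)\le16n/t_l$, so that $d_l\le(\mathbb E|D|^q)^{1/q}(16n/t_l)^{1/2-1/q}$. Insert this bound and $e_l\le(3n)^{1/2}$ in (4.15) with $j=J$. Because $1<16^{1/2-1/q}<2$ for $2<q<4$, the series is at most a constant times its term with $l=J$. Thus

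$$1\le C_q\,(\mathbb E|D|^q)^{1/q}\,n^{1/2}(n/t_J)^{1/2-1/q}.$$

Since $t_J\ge C^{-1}\delta^{-2}$, this proves (3.6).

For Theorem 4, take $r_j=4^{-j}$ and $h_j=\varepsilon_0r_j^{s+j}$ for all $j\ge1$. Then (4.5) holds, and every $f_\xi$ is infinitely differentiable. Suppose that $E_\xi D=0$ and $E_\xi(N+D^2)<\infty$ for all $\xi$. The root and the densities $\Lambda_t$ are continuous in $\xi$ for the product topology. By Fatou's lemma, $E_\xi(N+D^2)$ is therefore lower semicontinuous on a compact metric space. By Baire's theorem it is bounded on a nonempty open set $O$, which may be taken to depend on finitely many coordinates.

Put $W=w(\xi_0)1_O$. For large $j$, apply Lemma 2 with $\delta=0$ and let $t\to\infty$. This gives

$$0<\mathbb EW=\mathbb E[Ww(\xi_j)DS_N^j]\le\tfrac32\{\mathbb E[WD^2]\ \mathbb E[W(S_N^j)^2]\}^{1/2}.$$

However, Lemma 3 and orthogonality of the increments show that, for every $t$,

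$$\mathbb E[W(S_N^j)^2]\le Cr_jt^{3/2}+4\sigma^{-2}\,\mathbb E[W(N-N\wedge t)].$$

The right side tends to zero if first $j\to\infty$ and then $t\to\infty$. This contradiction proves Theorem 4. ∎

## 5. Two Modifications of the Problem

The stopping time of (3.2) depends on the seed alone, so Theorem 1 shows that stopping on the basis of the responses gives no further first-order gain. Occasional long runs are nevertheless indispensable. Suppose that the requirement $EN\le n$ is strengthened to $N\le n$, with $n$ an integer. For $0<\delta\le\varepsilon_0/6$, use a single perturbation with $h_1=6\delta=\varepsilon_0r_1^s$. Lemmas 2 and 3, with $t=n$, give $1\le Cr_1n^{3/2}\,\mathbb ED^2$. Hence

$$n\sup_{\mathcal M_s}E|T-\theta|^2\ge C^{-1}n^{-1/2}\delta^{-1/s}. \tag{5.1}$$

For $\delta=n^{-b}$ with $2b>s$, the right side tends to infinity. With a fixed sample size, therefore, each of the constants $9,25,49,\dots$ is replaced by infinity.

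A second modification is to measure the error by a moment of order $q$ with $1\le q<2$. Let $s>1$, and in (3.2) take $k=\infty$, $\pi_1=1$, and $\pi_j=2^{-j}m_1/(m_j\log m_1)$ for $j\ge2$. Then $EN\le m_1(1+1/\log m_1)$, and (4.4) gives

$$(E|T-T_{m_1}|^q)^{1/q}\le Cm_1^{-1/2}\log m_1\sum_{j\ge2}2^j(m_1/m_j)^{1/q-1/2}=o(m_1^{-1/2}).$$

The series (3.2) converges in mean, so $ET=\theta$. Exact unbiasedness thus costs nothing to first order for moments below the second, or for limiting coverage probabilities of a single estimate such as those in [13]. The cost found in Theorems 1–4 is a cost in variance, the quantity which determines the mean square error of pooled estimates.
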